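# Prediction Tasks for Stable Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary prediction tasks are often credited with stabilizing off-policy temporal-difference learning. We ask which tasks guarantee this by themselves: in every MDP, under every data distribution, and for any number of features. For least-squares prediction of an arbitrary function of the future, we give a necessary and sufficient condition. Distributional and multi-discount targets violate it, as does every task with finitely many heads that includes the reward. Any task can be repaired by predicting its target at all future times with discounted weights. We then determine how closely finitely many heads can approach this guarantee. Making TD(0) stable on all features of strength above $\epsilon$ takes $(1+o(1))\log(1/\epsilon)/\operatorname{arccosh}(1/\gamma)$ heads, which scales as the square root of the horizon. A cascade of short-horizon value functions attains this number, and nonlinear targets cannot improve it. For fitted Q-iteration the number is $(1+o(1))\log(1/\epsilon)/\log(1/\gamma)$, linear in the horizon.

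## 1. Introduction

With linear features and off-policy data, TD(0) can diverge (Baird, 1995). Whether it does depends on the features, and deep agents shape their features by predicting rewards, observations, return distributions, or returns at several discounts (Jaderberg et al., 2017; Bellemare et al., 2017; Fedus et al., 2019).

Ghosh and Bellemare (2020) connected such tasks to stability. Predicting one's own next features leads to a Schur basis, which is stable but hard to estimate. Predicting the next $d$ rewards leads to a Krylov subspace. This did well in their experiments, but their guarantee for it requires a stringent condition on the environment. Singular vectors of the successor representation are accurate and often unstable.

A designer must choose the task before knowing the environment. In this paper we therefore ask: **which prediction tasks produce stable features in every environment, and how many prediction heads does this take?**

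We show that the first question is decided by one inequality between the target and its one-step shift (Theorem 3.2). The inequality separates tasks that look alike. Predicting the terms $\gamma^tR_t$ of the return separately always gives stable features, however narrow the bottleneck. Predicting their sum gives no such guarantee, and neither does predicting its distribution or its value at any collection of discounts.

An exact guarantee needs infinitely many heads, unless the target ignores every finite part of the future. A finite task can still confine instability to weak features, which regularization removes. With $m$ heads, the best achievable threshold is, up to polynomial factors,

$$\left(\frac{\gamma}{1+\sqrt{1-\gamma^2}}\right)^m \text{ for TD(0)},\qquad\qquad \gamma^m \text{ for fitted Q-iteration}$$

(Theorems 4.2 and 4.3). Finally, we show that the optimal task for TD(0) tolerates estimation error without an eigengap and yields a small Bellman residual (Theorem 5.1).

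## 2. Background

Fix a discount $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. An *environment* consists of a finite MDP, a policy, and a data distribution $\xi$ with full support on the set $\mathcal H$ of state-action pairs. Only the induced Markov chain on $\mathcal H$ matters, so we call its elements states and write $P$ for its transition matrix.

Each transition emits an observation, drawn jointly with the next state. The observation contains a reward in $[-1,1]$ and possibly other data from a fixed measurable space. The expected reward is $r(x)$. For scalar or vector functions on $\mathcal H$ we write $\|f\|_\Xi^2=\mathbb E_\xi\|f(x)\|^2$, where $\Xi=\operatorname{diag}(\xi)$.

### 2.1 Temporal Difference Methods

A representation is a full-rank matrix $\Phi$ whose columns are features. Its *iteration matrix* is

$$A_\Phi=\Phi^\top\Xi(I-\gamma P)\Phi .$$

We call $\Phi$ **stable** if all eigenvalues of $A_\Phi$ have positive real part. This holds exactly when the expected TD(0) update, with a suitable step size, converges to a unique fixed point from every initialization (Ghosh and Bellemare, 2020).

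A representation is *orthogonal* if $\Phi^\top\Xi\Phi=I$. Fitted Q-iteration (FQI) then iterates the matrix $I-A_\Phi$. We call $\Phi$ **FQI-stable** if this matrix has spectral radius below one (cf. Perdomo et al., 2022). FQI-stability implies stability.

### 2.2 Prediction Tasks

Let $\omega=(o_0,o_1,\dots)$ be the sequence of future observations, with rewards $R_0,R_1,\dots$, and let $\mu_x$ be its law from state $x$.

A **task** is a bounded measurable function $g(\omega)$ with values in a real separable Hilbert space $\mathcal Y$. It has $m$ *heads* if $\mathcal Y=\mathbb R^m$. In a given environment, let

$$\psi(x)=\int g\,d\mu_x,\qquad \tilde\psi=\psi-\mathbb E_\xi\psi,\qquad \Sigma=\mathbb E_\xi[\tilde\psi\otimes\tilde\psi].$$

**Definition 2.1.** Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\sigma_i^2>0$. The associated **principal representation** is the orthogonal representation

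$$\Phi=[\mathbf 1,\phi_1,\dots,\phi_d],\qquad \phi_i=\langle e_i,\tilde\psi\rangle/\sigma_i .$$

Its **strength** is $\min_i\sigma_i$. It is *leading* if it uses the $d$ largest eigenvalues.

These are the features obtained by training an unconstrained encoder $f:\mathcal H\to\mathbb R^d$ and an affine output layer on the loss

$$\ell_\epsilon(f,W,b)=\mathbb E_{x\sim\xi,\ \omega\sim\mu_x}\|g(\omega)-b-Wf(x)\|^2+\epsilon\left(\|f\|_\Xi^2+\|W\|_F^2\right).$$

The following is a version of a standard fact about linear autoencoders (Baldi and Hornik, 1989; Kunin et al., 2019). Proofs are collected in Appendix B.

**Proposition 2.1.** *Let $\epsilon>0$. Up to a rotation of $\mathbb R^d$, the critical points of $\ell_\epsilon$ with linearly independent features have $f_i=\sqrt{\sigma_i-\epsilon}\,\phi_i$ for a principal representation of strength greater than $\epsilon$. Every such representation occurs.*

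### 2.3 Representation Learning

**Supervised and bootstrapped tasks.** Bellemare et al. (2019) and Le Lan et al. (2023) identify the features learned from Monte Carlo targets as principal components. Self-prediction and bootstrapped targets instead lead, under structural assumptions, to invariant subspaces (Tang et al., 2023; Le Lan et al., 2023; Voelcker et al., 2024).

**Stability guarantees.** Ghosh and Bellemare (2020) prove stability for orthogonal representations that are invariant or very nearly so, and for positive-definite ones. Chang et al. (2022) assume that nearly Bellman complete features are available. Pavse et al. (2024) prove stability for features that exactly reproduce a kernel satisfying $K=K_1+\gamma PKP^\top$. Our positive results allow the features to discard most of the target.

**Model reduction.** Projecting a stable linear system can create unstable modes (Embree, 2018). Truncation in a basis that diagonalizes a Gramian preserves at least marginal stability (Pernebo and Silverman, 1982; Redmann and Pontes Duff, 2021, Proposition 4.1). Theorem 4.1 is this known mechanism expressed as a prediction task.

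Our optimal task uses discrete Laguerre functions (Wahlberg, 1991) and corresponds to the low-rank Smith iteration (Penzl, 2000). Its rate is of the kind familiar from Zolotarev problems (Beckermann and Townsend, 2017). Our contributions are the exact characterization, the impossibility results, and the optimal head counts over all targets.

## 3. Stability Analysis of Arbitrary Tasks

**Definition 3.1.** A task is **stabilizing** if all its principal representations are stable in every environment.

### 3.1 Learning Dynamics

The iteration matrix of a principal representation need not be positive definite. After a diagonal similarity, however, its quadratic form can be computed in the target space.

**Lemma 3.1.** *Let $\Phi$ be a principal representation, of strength $\sigma$, of any function $\psi:\mathcal H\to\mathcal Y$. Let $\Lambda=\operatorname{diag}(\sigma_i)$. For $y\in\mathbb R^d$ put $v_y=\sum_i y_ie_i$ and $h_y=\sum_i y_i\phi_i/\sigma_i$. Then*

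$$\mathbb E_\xi h_y=0,\qquad \mathbb E_\xi[h_y\psi]=v_y,\qquad \|h_y\|_\Xi\le\|y\|/\sigma,$$

*and*

$$A_\Phi=\begin{pmatrix}1-\gamma&*\\0&\Lambda C\Lambda^{-1}\end{pmatrix},\qquad y^\top Cy'=\big\langle \mathbb E_\xi[h_y\,(I-\gamma P)\psi],\,v_{y'}\big\rangle. \tag{1}$$

*If $C$ is positive definite, then $\Phi$ is stable and remains so when its features are rescaled individually.*

By Proposition 2.1, TD(0) guarantees obtained this way apply directly to the trained features together with a constant. No orthogonalization is needed.

### 3.2 Stability Criteria

Let $\mathcal P$ be the set of laws $\mu_x$, over all states of all environments. This set is convex (Appendix A), so

$$\mathcal M=\{s(\mu-\mu'):s\ge0,\ \mu,\mu'\in\mathcal P\}$$

is a vector space. Let $S$ delete the first observation of a sequence, acting on measures by pushforward. Write $L\nu=\int g\,d\nu$.

**Theorem 3.2.** *A task is stabilizing if and only if*

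$$\gamma\,\langle LS\nu,L\nu\rangle<\|L\nu\|^2\qquad\text{for all }\nu\in\mathcal M\text{ with }L\nu\ne0. \tag{2}$$

*If (2) fails, there is an environment in which the leading representation with $d=1$ is unstable under every parametrization of its span.*

Here $L\nu$ is the difference that the task sees between two possible futures. Condition (2) says that, after one step, this difference has grown along its own direction by a factor less than $1/\gamma$.

For example, take the reward sequences $\pm(s,1,0,0,\dots)$ with $0<s<\gamma$. The task $g=R_0$ sees growth by $1/s$, so it fails. The task $(\gamma^tR_t)_{t\ge0}$ anticipates the second reward and sees growth by only $s/(s^2+\gamma^2)\le1/(2\gamma)$.

### 3.3 Common Auxiliary Tasks

**Corollary 3.3.** *If a task with finitely many heads is stabilizing, then $L\mu=L\mu'$ whenever $\mu,\mu'\in\mathcal P$ satisfy $S^t\mu=S^t\mu'$ for some $t$.*

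Such a task can detect quantities like the long-run average reward. It cannot have as a head the reward, the discounted return, or a nonconstant function of the next few observations.

Infinitely many heads do not rescue tasks built from returns.

**Proposition 3.4.** *The following tasks are not stabilizing.*

*(a) Distributional targets: $g=k(\sum_t\gamma^tR_t)$, for any bounded measurable nonconstant $k:[-H,H]\to\mathcal Y$.*

*(b) Multi-discount targets: $g=(s\mapsto\sum_ts^tR_t)\in L^2(\vartheta)$, for any nonzero finite measure $\vartheta$ with compact support in $[0,1)$.*

## 4. Prediction Tasks with Stability Guarantees

### 4.1 Unrolled Tasks

**Theorem 4.1.** *For every task $k$, the unrolled task $g=(\gamma^t\,k\circ S^t)_{t\ge0}$, with values in $\ell^2(\mathcal Y)$, is stabilizing.*

With $k=R_0$, the features are principal components of the whole discounted Krylov sequence $r,\gamma Pr,\gamma^2P^2r,\dots$. If states are observed and $k$ is their one-hot encoding, the targets are the separate terms $\gamma^tP^t$ of the successor representation. This gives a reward-free representation that is stable for every $d$ and $\xi$.

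### 4.2 Approximately Stabilizing Tasks

In view of Corollary 3.3, we measure a finite task by how weak its unstable features must be.

**Definition 4.1.** The **resolution** $\epsilon_{\rm TD}(g)$ is the supremum, over all environments, of the strengths of the unstable principal representations of $g$, or zero if there are none. Define $\epsilon_{\rm FQI}(g)\ge\epsilon_{\rm TD}(g)$ likewise using FQI-stability. A task with finitely many heads is **anchored** if its first head is $R_0$.

Some normalization is necessary, because shrinking $g$ shrinks its resolution. Anchoring fixes the scale. It also ensures that the components with $\sigma_i>\epsilon$, together with a constant, represent $r$ to within $\epsilon$. The other heads may have any size.

Put

$$\kappa=\sqrt{1-\gamma^2},\qquad \beta=\frac{\gamma}{1+\kappa},\qquad q=\frac m{m+1},\qquad \zeta(z)=\frac{z-\beta}{1-\beta z}.$$

We consider two anchored tasks with heads $j=0,\dots,m-1$.

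- The **discounted reward task** has $g_j=(\gamma/q)^jR_j$.
- The **Laguerre task** has $g_j=(\beta/q)^j\sum_t l_{j,t}R_t$, where $\zeta(z)^j=\sum_tl_{j,t}z^t$.

The Laguerre task is a cascade of value functions. Its first expected target is $\psi_0=r$. Each $\psi_{j+1}$ is the value function, at discount $\beta$, of the cumulant $(\beta/q)(\psi_j(x')-\beta\psi_j(x))$. Each stage has horizon $1/(1-\beta)$, which is asymptotic to $\sqrt{H/2}$ as $\gamma\to1$.

**Theorem 4.2.** *The Laguerre task has $\epsilon_{\rm TD}\le75\,m^{5/2}\kappa^{-2}\beta^m$. The discounted reward task has $\epsilon_{\rm FQI}\le6m\gamma^m$.*

The weights matter. Predicting the next $m$ rewards with equal weights gives $\epsilon_{\rm TD}\ge\gamma/2$ for every $m$, as shown after Lemma B.1.

### 4.3 Optimal Number of Heads

Both rates are optimal, even among targets that are arbitrary measurable functions of the entire future.

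**Theorem 4.3.** *Every anchored task $g$ with $m$ heads satisfies*

$$\text{(a)}\quad\epsilon_{\rm TD}(g)\ge\frac{\kappa}{12m}\,\beta^m,\qquad\qquad\text{(b)}\quad\epsilon_{\rm FQI}(g)\ge\frac{\gamma^m}{50m}.$$

*(c) If $g$ depends only on the first $T$ observations, then $\epsilon_{\rm TD}(g)\ge\gamma^T/(4T)$, whatever its number of heads.*

*These bounds hold already for leading representations, with $d=1$ in (a) and (c) and $d\le2$ in (b).*

Since $\log(1/\beta)=\operatorname{arccosh}(1/\gamma)$, taking logarithms in Theorems 4.2 and 4.3 gives the following.

**Corollary 4.4.** *For fixed $\gamma$ and $\epsilon\to0$, the least number of heads of an anchored task with resolution at most $\epsilon$ is*

$$(1+o(1))\frac{\log(1/\epsilon)}{\operatorname{arccosh}(1/\gamma)}\ \text{ for TD(0)},\qquad (1+o(1))\frac{\log(1/\epsilon)}{\log(1/\gamma)}\ \text{ for FQI}.$$

At $\gamma=0.99$, improving the resolution by a factor $e$ asymptotically costs about 7 heads for TD(0) and about 100 for FQI. By part (c), no reweighting or nonlinear transformation of the next $m$ rewards attains the TD(0) rate.

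## 5. Estimation and Accuracy

Targets must be estimated in practice. Stability does not require recovering their true principal subspace.

**Theorem 5.1.** *Let $\psi$ be the expected target of the Laguerre task. Suppose that $\hat\psi:\mathcal H\to\mathbb R^m$ satisfies $\|\hat\psi-\psi\|_\Xi\le\eta$ and $\|P(\hat\psi-\psi)\|_\Xi\le\eta$. Let*

$$\epsilon\ge150\,m^{5/2}\kappa^{-2}\beta^m+30\,m^2\kappa^{-1}\eta,$$

*and let $\Phi$ consist of the constant and all principal components of $\hat\psi$ with $\sigma_i>\epsilon$. Then $\Phi$ is stable, and its TD fixed point $Q$ satisfies*

$$\|r+\gamma PQ-Q\|_\Xi\le40\,m^2\epsilon .$$

The hypothesis asks for accuracy at the sampled states and their successors. The bound does not involve the number of states, an eigengap, or the conditioning of an eigenbasis of $P$. Converting the residual into a bound on the value error would require a coverage assumption.

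## 6. Conclusion

We have characterized the least-squares prediction tasks that guarantee stability of off-policy TD(0), and found the optimal number of heads with its leading constant. That number scales as $\sqrt H$ for TD(0) and as $H$ for fitted Q-iteration.

The analysis is theoretical. It concerns expected updates, a fixed policy, and features learned before the value function from targets that do not depend on those features. Like the Krylov loss of Ghosh and Bellemare, the targets must be supplied by rollouts of the evaluated policy, a model, or another estimator. Our lower bounds use data concentrated on a few states, and we do not know whether bounded distribution mismatch permits fewer heads.

## Appendix A. Preliminaries

### A.1 Matrices and Laws

A real matrix $C$, not necessarily symmetric, is *positive definite* if $y^\top Cy>0$ for all $y\ne0$. Its eigenvalues then have positive real part. A real matrix whose eigenvalues have positive real part has positive determinant.

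The Markov property gives $S\mu_x=\sum_{x'}P(x,x')\mu_{x'}$, so $LS\mu_x=(P\psi)(x)$.

Finitely many laws in $\mathcal P$ can be realized in one environment by taking a disjoint union. Any mixture of them is then realized by adding a state whose first transition is the corresponding mixture of first transitions. Hence $\mathcal P$ is convex and $S\mathcal P\subseteq\mathcal P$. We can also add a state that emits a chosen observation and moves to $x$. Therefore $S\mathcal P=\mathcal P$ and $S\mathcal M=\mathcal M$.

### A.2 A Width Bound

The next proof uses an averaging argument that goes back to Ismagilov (1968).

**Lemma A.1.** *Let $\mathcal G$ be a complex space of continuous functions on the unit circle, of dimension at most $m$, and let $0<\varrho<1$. For infinitely many $w$ with $|w|=\varrho$,*

$$\sup_{|u|=1}|1-(1-wu)f(u)|\ge\varrho^m\qquad\text{for all }f\in\mathcal G.$$

*Proof.* Work in $L^2$ of normalized arc length, and let $J$ be the orthogonal projection onto $\mathcal G$. The function $k_w(u)=1/(1-wu)=\sum_{j\ge0}w^ju^j$ has $\|k_w\|^2=1/(1-\varrho^2)$. Averaging over $|w|=\varrho$ gives

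$$\mathbb E_w\|(I-J)k_w\|^2=\sum_{j\ge0}\varrho^{2j}\big(1-\|Ju^j\|^2\big)\ge\sum_{j\ge m}\varrho^{2j}=\frac{\varrho^{2m}}{1-\varrho^2},$$

because the numbers $\|Ju^j\|^2$ lie in $[0,1]$ and sum to at most $m$. So on a set of $w$ of positive measure, every $f\in\mathcal G$ satisfies

$$\varrho^m\|k_w\|\le\|k_w-f\|\le\|k_w\|\sup_{|u|=1}|1-(1-wu)f(u)|.\qquad\square$$

## Appendix B. Proofs

### Proof of Proposition 2.1

Replacing $g(\omega)$ by $\psi(x)$ changes the loss by a constant. Stationarity in $b$ says that the mean residual is zero. Averaging the stationarity conditions for $f(x)$ then gives $\mathbb E_\xi f=0$, so $b=\mathbb E_\xi\psi$. With $\Gamma=\mathbb E_\xi[ff^\top]$, the remaining conditions are

$$(W^*W+\epsilon I)f=W^*\tilde\psi,\qquad \mathbb E_\xi[\tilde\psi f^\top]=W(\Gamma+\epsilon I).$$

Multiply the first by $f^\top$, average, and substitute the second. This gives $\Gamma=W^*W$.

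Rotate so that $\Gamma=\operatorname{diag}(s_i)$, with $s_i>0$. The columns of $W$ are then $\sqrt{s_i}\,e_i$ with the $e_i$ orthonormal, and the two conditions become

$$f_i=\frac{\sqrt{s_i}}{s_i+\epsilon}\langle e_i,\tilde\psi\rangle,\qquad \Sigma e_i=(s_i+\epsilon)^2e_i .$$

Thus $\sigma_i=s_i+\epsilon$. Conversely, these formulas solve the stationarity conditions whenever all $\sigma_i>\epsilon$. $\square$

### Proof of Lemma 3.1

The $\phi_i$ are centered and orthonormal, and $\mathbb E_\xi[\phi_i\psi]=\Sigma e_i/\sigma_i=\sigma_ie_i$. This gives the claims about $h_y$.

The first column of $A_\Phi$ follows from $(I-\gamma P)\mathbf 1=(1-\gamma)\mathbf 1$. Since $\phi_i$ is centered,

$$\mathbb E_\xi[\phi_i\,(I-\gamma P)\phi_j]=\sigma_j^{-1}\big\langle\mathbb E_\xi[\phi_i\,(I-\gamma P)\psi],e_j\big\rangle=\sigma_iC_{ij}\sigma_j^{-1},$$

which proves (1).

Rescaling $\phi_1,\dots,\phi_d$ by an invertible diagonal matrix $Z$ replaces the lower block by $\Lambda(ZCZ)\Lambda^{-1}$. The matrix $ZCZ$ is positive definite whenever $C$ is. Rescaling the constant multiplies the entry $1-\gamma$ by a positive number. $\square$

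### Proof of Theorem 3.2

*Sufficiency.* For $y\ne0$ let $\nu_y=\mathbb E_\xi[h_y(x)\mu_x]$. It lies in $\mathcal M$ because $h_y$ is centered. We have $L\nu_y=v_y\ne0$ and $LS\nu_y=\mathbb E_\xi[h_yP\psi]$. So (1) gives

$$y^\top Cy=\|L\nu_y\|^2-\gamma\langle LS\nu_y,L\nu_y\rangle. \tag{3}$$

This is positive under (2), and Lemma 3.1 gives stability.

*Necessity.* Let $\nu$ violate (2). After scaling, $\nu$ is the difference between the laws of two states in an environment with $n$ states. Put

$$e=\frac{L\nu}{\|L\nu\|},\qquad\bar\mu=\frac1n\sum_x\mu_x,\qquad \chi=\frac1n\sum_x\langle e,L(\mu_x-\bar\mu)\rangle\,(\mu_x-\bar\mu),\qquad \nu'=\frac{\nu-t\chi}{2n}.$$

For small $t>0$, both $\bar\mu\pm\nu'$ are mixtures of the $\mu_x$, and $p=\langle e,L\nu'\rangle$ is positive. Add two states with these laws. Let $\xi$ be proportional to $1/2$ on each new state and to $\tau/n$ on each old state, where $\tau=tp/(2n)$.

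The mean law under $\xi$ is $\bar\mu$, and

$$\mathbb E_\xi\big[\langle e,\tilde\psi(x)\rangle\,\mu_x\big]=\frac{p\nu'+\tau\chi}{1+\tau}=\frac{p}{2n(1+\tau)}\,\nu. \tag{4}$$

Applying $L$ to (4) shows that $e$ is an eigenvector of $\Sigma$. As $t\to0$, $\Sigma$ converges in norm to $L\nu\otimes L\nu/(4n^2)$. So for small $t$, the vector $e$ spans the top eigenspace.

For this one-feature representation, (4) shows that the measure in (3) with $y=1$ is a positive multiple of $\nu$. Hence the scalar $C$ is at most zero, and $\det A_\Phi=(1-\gamma)C\le0$. A reparametrization $\Phi\mapsto\Phi Z$ multiplies the determinant by $(\det Z)^2$, so no parametrization is stable. $\square$

### Proof of Corollary 3.3

Every stabilizing task satisfies

$$L\nu=0\ \Longrightarrow\ LS\nu=0\qquad(\nu\in\mathcal M). \tag{5}$$

Indeed, suppose that $L\nu=0$ and $y=LS\nu\ne0$. Then $\nu'=S\nu+s\nu$ has $L\nu'=y$ and $LS\nu'=LS^2\nu+sy$. This violates (2) for large $s$.

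By (5), $B(L\nu)=LS\nu$ defines a linear map on $L\mathcal M$. It is onto because $S\mathcal M=\mathcal M$. In finite dimension it is therefore injective. If $S^t\nu=0$, then $B^tL\nu=0$, so $L\nu=0$. $\square$

### Proof of Proposition 3.4

(a) Let $G,G'\in[-H,H]$ with $|G-G'|\le1$. Both are returns of constant reward sequences. Prepend the reward $\gamma(G'-G)$ to the first sequence and $0$ to the second. The new sequences have equal returns. If the task were stabilizing, (5) would give $k(G)=k(G')$. Hence $k$ would be constant.

(b) Let $u$ be a real polynomial. After scaling, the coefficients of $1+su(s)$ form a deterministic reward sequence. Comparing it with the zero sequence gives $\nu\in\mathcal M$ with $L\nu=1+su$ and $LS\nu=u$. Thus

$$\|L\nu\|^2-\gamma\langle LS\nu,L\nu\rangle=\int\big(1+su(s)\big)\big(1+(s-\gamma)u(s)\big)\,d\vartheta(s).$$

Consider the bounded function equal to $4/\gamma$ for $s\le\gamma/2$ and to $-1/(s-\gamma/4)$ otherwise. With this function in place of $u$, the integrand is negative everywhere. The integral is continuous in $u\in L^2(\vartheta)$, where polynomials are dense. So it is negative for some polynomial, and (2) fails. $\square$

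### Proof of Theorem 4.1

Write $L\nu=(y_t)_{t\ge0}$, where $y_t=\gamma^t\int k\,d(S^t\nu)$. Then $\gamma LS\nu=(y_{t+1})_{t\ge0}$, so

$$\|L\nu\|^2-\gamma\langle LS\nu,L\nu\rangle=\tfrac12\|y_0\|^2+\tfrac12\sum_{t\ge0}\|y_{t+1}-y_t\|^2 .$$

This is positive unless $L\nu=0$. Apply Theorem 3.2. $\square$

### Proof of Theorem 4.2

Let $\iota_0,\dots,\iota_{m-1}$ be the standard basis of $\mathbb R^m$. Define $N$ by $(Ny)_j=y_{j+1}$ for $j<m-1$ and $(Ny)_{m-1}=0$. For either task, define one further function $\psi_m$ by the same formula as the other expected targets. Note that $q^{1-m}\le e$.

*Discounted reward task.* Here $\gamma P\psi=qN\psi+q\psi_m\iota_{m-1}$, and $|q\psi_m|\le e\gamma^m$. Lemma 3.1 gives

$$y^\top(I-C)y'=\big\langle\mathbb E_\xi[h_y\,\gamma P\psi],v_{y'}\big\rangle\le(q+e\gamma^m/\sigma)\|y\|\|y'\|.$$

So $\|I-C\|<1$ when $\sigma>e(m+1)\gamma^m$, and then $\Phi$ is FQI-stable by (1). Finally, $e(m+1)\le6m$.

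*Laguerre task.* Here $\psi_j=(\beta/q)^j\zeta(P)^jr$, so

$$q(I-\beta P)\psi_{j+1}=\beta(P-\beta I)\psi_j .$$

From $\gamma=2\beta/(1+\beta^2)$ and $\kappa=(1-\beta^2)/(1+\beta^2)$ we get

$$\kappa+(1-\gamma z)=\frac{2(1-\beta z)}{1+\beta^2},\qquad \kappa-(1-\gamma z)=\frac{2\beta(z-\beta)}{1+\beta^2}.$$

With $\delta_j=(I-\gamma P)\psi_j$, the recursion therefore reads $q(\kappa\psi_{j+1}+\delta_{j+1})=\kappa\psi_j-\delta_j$. Collecting $j=0,\dots,m-1$ gives

$$(I-\gamma P)\psi=D\psi+E, \tag{6}$$

where

$$D=\kappa(I+qN)^{-1}(I-qN),\qquad E=-q(\kappa\psi_m+\delta_m)\,(I+qN)^{-1}\iota_{m-1}.$$

For $y=(I+qN)u$ we have

$$y^\top Dy=\kappa\big(\|u\|^2-q^2\|Nu\|^2\big)\ge\kappa\,\frac{1-q}{1+q}\,\|y\|^2 .$$

Since $(1+q)/(1-q)=2m+1\le3m$, it follows that

$$y^\top Dy\ge\alpha\|y\|^2\ \text{ with }\ \alpha=\frac{\kappa}{3m},\qquad\qquad\|D\|\le3m\kappa. \tag{7}$$

It remains to bound $E$. On the unit circle, $|\zeta|=1$ and $|\zeta'|\le(1+\beta)/(1-\beta)=(1+\gamma)/\kappa$. By Cauchy–Schwarz and Parseval,

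$$\sum_t|l_{m,t}|\le1+\frac{\pi}{\sqrt6}\Big(\sum_tt^2l_{m,t}^2\Big)^{1/2}\le1+\frac{\pi}{\sqrt6}\cdot\frac{2m}{\kappa}\le\frac{3.6\,m}{\kappa}.$$

We also have $|P^tr|\le1$, $\ 2(1+\beta)/(1+\beta^2)\le2.5$, and $\|(I+qN)^{-1}\iota_{m-1}\|\le\sqrt m$. Hence

$$\|E\|_\Xi\le\sqrt m\cdot e\beta^m\cdot2.5\cdot\frac{3.6\,m}{\kappa}\le\Delta:=\frac{25\,m^{3/2}\beta^m}{\kappa}. \tag{8}$$

Substituting (6) into (1) gives

$$y^\top Cy=v_y^\top Dv_y+\langle\mathbb E_\xi[h_yE],v_y\rangle\ge\big(\alpha-\|E\|_\Xi/\sigma\big)\|y\|^2. \tag{9}$$

So $\Phi$ is stable when $\sigma>\Delta/\alpha=75\,m^{5/2}\kappa^{-2}\beta^m$. $\square$

### Proof of Theorem 4.3

We first reduce an arbitrary task to a linear one. We then find a bounded reward pattern that all $m$ heads see as an exponentially growing mode.

Hold the non-reward part of each observation constant. Let $\mathbb U$ be the law of independent uniform $\pm1$ rewards, and put $\hat g_t=\int gR_t\,d\mathbb U\in\mathbb R^m$. These vectors are bounded. For a real or complex sequence $c\in\ell^1$, define

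$$U(c)=\sum_{t\ge0}c_t\,\hat g_t,\qquad U'(c)=\sum_{t\ge0}c_{t+1}\,\hat g_t .$$

Because $g$ is anchored, the first coordinate of $U(c)$ is $c_0$.

**Lemma B.1.** *Let $c^1,\dots,c^k$ be real sequences of $\ell^1$ norm at most one, and suppose that the vectors $u_i=U(c^i)$ are nonzero and orthogonal. Let $B$ be the linear map on their span that sends $u_i$ to the orthogonal projection of $U'(c^i)$ onto that span. There is a sequence of environments whose leading representations with $d=k$ have strengths tending to $\min_i\|u_i\|/\sqrt k$, and whose matrices $C$ have spectra tending to that of $I-\gamma B$.*

*Proof.* The law with density $1\pm R_t$ relative to $\mathbb U$ fixes the reward at time $t$ and leaves the others uniform. A finite chain that counts down to time $t$ realizes it. By convexity, if $c$ is real and finitely supported with $\|c\|_1\le1$, then the laws with densities $1\pm\sum_tc_tR_t$ lie in $\mathcal P$.

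Their shifts have densities $1\pm\sum_tc_{t+1}R_t$. With $\bar g=\int g\,d\mathbb U$, states with these laws therefore have

$$\psi=\bar g\pm U(c),\qquad P\psi=\bar g\pm U'(c).$$

Take these two states for a truncation of each $c^i$, and give the $2k$ states equal mass. Let the truncation length tend to infinity and the total mass of all other states tend to zero. Since $g$ is bounded,

$$\Sigma\to\frac1k\sum_iu_iu_i^\top,\qquad \Sigma':=\mathbb E_\xi[(P\psi)\tilde\psi^\top]\to\frac1k\sum_iU'(c^i)\,u_i^\top .$$

The first limit has rank exactly $k$. So the top $k$-dimensional eigenspace of $\Sigma$ converges to the span of the $u_i$, and the strength converges as claimed.

By (1), $C^\top$ represents the compression of $I-\gamma\Sigma'\Sigma^{-1}$ to that eigenspace, with the inverse taken on the eigenspace. In the limit, $\Sigma'\Sigma^{-1}u_i=U'(c^i)$. The claim follows from continuity of eigenvalues. $\square$

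For $k=1$, the map $B$ is the number $\langle U'(c),U(c)\rangle/\|U(c)\|^2$. If this number exceeds $1/\gamma$, then $\epsilon_{\rm TD}(g)\ge\|U(c)\|$.

As an example, take $g=(R_0,\dots,R_{m-1})$. Let $c_{m-1}=s/(1+s)$ and $c_m=1/(1+s)$, with all other entries zero. Then $B=1/s$. Letting $s\uparrow\gamma$ gives $\epsilon_{\rm TD}\ge\gamma/(1+\gamma)\ge\gamma/2$.

**Part (c).** Here $\hat g_t=0$ for $t\ge T$. Let $s=(1-\frac1{2T})\gamma$. Put $c_t=(1-s)s^{T-t}$ for $0\le t\le T$, and $c_t=0$ afterwards. Then $\|c\|_1\le1$ and $U'(c)=U(c)/s$. Moreover,

$$\|U(c)\|\ge c_0\ge\frac1{2T}\Big(1-\frac1{2T}\Big)^T\gamma^T\ge\frac{\gamma^T}{4T}.$$

Since $1/s>1/\gamma$, Lemma B.1 proves (c).

**A growing mode.** For (a) and (b), fix $\theta\in(0,1)$. Let $\mathcal F$ be the complex span of the $m$ coordinates of $\sum_t\theta^t\hat g_tz^t$. We identify these power series with their coefficient sequences in $\ell^1$.

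Suppose that $\lambda'\in\mathbb C$ and $\varrho>0$ satisfy

$$\sup_{|z|=1}|1-(z-\lambda')f(z)|\ge\varrho^m\qquad\text{for all }f\in\mathcal F. \tag{10}$$

The $\ell^1$ norm dominates this supremum norm. By Hahn–Banach, there is $c'\in\ell^\infty$ of norm at most one that annihilates $(z-\lambda')\mathcal F$ and has $c'_0\ge\varrho^m$. Annihilation means

$$\sum_tc'_{t+1}\theta^t\hat g_t=\lambda'\sum_tc'_t\theta^t\hat g_t .$$

Put $c_t=(1-\theta)\theta^tc'_t$, $\ \lambda=\theta\lambda'$, and $v=U(c)$. Then

$$\|c\|_1\le1,\qquad U'(c)=\lambda v,\qquad\|v\|\ge(1-\theta)\varrho^m. \tag{11}$$

Multiply $c$ by a complex number of modulus one so that $v^\top v\ge0$. This preserves (11). Writing $v=a+ib$ with $a,b$ real, we now have

$$a\perp b,\qquad \|a\|\ge\|b\|,\qquad \|a\|\ge\|v\|/\sqrt2 .$$

**Part (a).** Take $\theta=1-\kappa/(4m)$ and $\gamma'=\theta^2\gamma$. Let $\varrho=\gamma'/(1+\sqrt{1-\gamma'^2})$, which is the value of $\beta$ at discount $\gamma'$.

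The map $z\mapsto u=(z-\varrho)/(1-\varrho z)$ is a homeomorphism of the unit circle. Apply Lemma A.1 to $\mathcal G=(1-\varrho z)\mathcal F$, viewed as a space of functions of $u$, and choose $w\ne-\varrho$. We have the identity

$$(1-wu)(1-\varrho z)=(\varrho+w)(\lambda'-z),\qquad\text{where }\lambda'=\frac{1+\varrho w}{\varrho+w}.$$

Thus $(1-wu)\mathcal G=(z-\lambda')\mathcal F$, and (10) holds. From $|w|=\varrho$ we get $\operatorname{Re}\lambda'=(1+\varrho^2)/(2\varrho)=1/\gamma'$. Therefore $\operatorname{Re}\lambda=1/(\theta\gamma)>1/\gamma$.

We have $d\log\beta/d\log\gamma=(1-\gamma^2)^{-1/2}$, which increases with $\gamma$. Hence $\varrho\ge\theta^{2/\kappa}\beta$. Bernoulli's inequality gives $\varrho^m\ge\beta^m/2$, so $\|v\|\ge\kappa\beta^m/(8m)$.

Apply Lemma B.1 to the single sequence $\operatorname{Re}c$. It has $U=a$ and $U'=(\operatorname{Re}\lambda)a-(\operatorname{Im}\lambda)b$. Since $a\perp b$, we get $B=\operatorname{Re}\lambda>1/\gamma$. Therefore

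$$\epsilon_{\rm TD}(g)\ge\|a\|\ge\frac{\kappa\beta^m}{8\sqrt2\,m}\ge\frac{\kappa\beta^m}{12m}.$$

**Part (b).** Take $\theta=1-1/(4m)$ and $\varrho=\theta^2\gamma$. Lemma A.1 with $\mathcal G=\mathcal F$ gives (10) for $\lambda'=1/w$. Now $|\lambda|=1/(\theta\gamma)>1/\gamma$ and $\|v\|\ge\gamma^m/(8m)$. There are two cases.

If $\|b\|\ge\|a\|/3$, apply Lemma B.1 to the two sequences $\operatorname{Re}c$ and $\operatorname{Im}c$. The map $B$ has eigenvalue $\lambda$. The limiting strength is $\|b\|/\sqrt2\ge\|v\|/6$.

If $\|b\|<\|a\|/3$, apply it to the single sequence $(\operatorname{Re}c\pm2\operatorname{Im}c)/\sqrt5$, whose $\ell^1$ norm is at most one. This gives

$$B=\operatorname{Re}\lambda\pm\frac{2(\|a\|^2-\|b\|^2)}{\|a\|^2+4\|b\|^2}\operatorname{Im}\lambda .$$

The fraction is at least $16/13$, so one choice of sign gives $|B|\ge|\operatorname{Re}\lambda|+|\operatorname{Im}\lambda|\ge|\lambda|$. The limiting strength is at least $\|a\|/\sqrt5\ge\|v\|/6$.

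In both cases $\gamma B$ has spectral radius greater than one. Hence $\epsilon_{\rm FQI}(g)\ge\|v\|/6\ge\gamma^m/(50m)$. $\square$

### Proof of Theorem 5.1

Apply Lemma 3.1 to $\hat\psi$, and let $\hat E=(I-\gamma P)\hat\psi-D\hat\psi$. By (6)–(8) and the choice of $\epsilon$,

$$\|\hat E\|_\Xi\le\Delta+(2+\|D\|)\eta\le\Delta+5m\eta\le\alpha\epsilon/2 .$$

As in (9), $y^\top Cy\ge\frac\alpha2\|y\|^2$ for all $y$. So $\Phi$ is stable.

Write its fixed point as $Q=\text{const}+\langle v_y,\hat\psi\rangle$. By (1), the fixed-point equations for the nonconstant features are $(Cy)_i=\mathbb E_\xi[\phi_ir]/\sigma_i$. Since $r=\psi_0$ and $\eta\le\epsilon$,

$$\tfrac\alpha2\|y\|^2\le y^\top Cy=\mathbb E_\xi[h_yr]=\langle v_y,\iota_0\rangle+\mathbb E_\xi[h_y(r-\hat\psi_0)]\le2\|y\|.$$

Hence $\|v_y\|=\|y\|\le4/\alpha$. The Bellman residual is

$$r-(I-\gamma P)Q=\text{const}+\langle\iota_0-D^\top v_y,\hat\psi\rangle-\langle v_y,\hat E\rangle+(r-\hat\psi_0).$$

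Let $\Pi$ be the $\Xi$-orthogonal projection onto the span of $\Phi$. At the TD fixed point the residual is unchanged by $I-\Pi$. Every discarded component has $\sigma_i\le\epsilon$, so $\|(I-\Pi)\langle u,\hat\psi\rangle\|_\Xi\le\epsilon\|u\|$ for all $u\in\mathbb R^m$. Using $\|D\|/\alpha\le9m^2$, we conclude that

$$\|r+\gamma PQ-Q\|_\Xi\le\epsilon\Big(1+\frac{4\|D\|}{\alpha}\Big)+2\epsilon+\epsilon\le40\,m^2\epsilon.\qquad\square$$
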